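\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}


\begin{document}

\title[Energy of an optimal state semigroup]
{On the energy dissipated by an optimal state semigroup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the optimal state semigroup of the linear-quadratic problem is contractive in some
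equivalent Hilbert norm. The free dynamics is exponentially stable, the observation is bounded, and
the control operator is unbounded, with $B^*e^{A^*t}=F(t)+G(t)$ near $t=0$.
Suppose that, for one $p\in[2,\infty]$, the operator $G$ is bounded into $L^p$ and $\|F\|$ has a
non-increasing majorant in $L^{p'}$. We prove that such a norm then exists if and only if one exists
for the free dynamics. This covers the hyperbolic-parabolic systems of Acquistapace, Bucci and
Lasiecka. The condition is sharp: for every $p\in[2,\infty]$ and every non-increasing majorant
outside $L^{p'}$, there is a contractive free dynamics whose optimal state semigroup admits no such
norm. The main step is a perturbation theorem: on a separable Hilbert space, similarity to a
quasi-contraction semigroup is invariant under $L^p$-admissible feedback, for all $1\le p\le\infty$
and with no smallness condition.
\end{abstract}

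\maketitle

\section{Introduction}\label{s:intro}
In the infinite horizon linear-quadratic (LQ) problem one minimizes
\begin{equation}\label{e:cost}
J(u)=\int_0^\infty\big(\|Ry(t)\|_Z^2+\|u(t)\|_U^2\big)\,dt
\end{equation}
over $u\in L^2(0,\infty;U)$, where $y'=Ay+Bu$ and $y(0)=x$ lies in a Hilbert space $Y$.
Throughout, $e^{At}$ is exponentially stable and $R$ is bounded, whereas $B$ may be unbounded, as it
is when the control acts on the boundary. In the established theories the optimal state is
$\hat y(t)=\Phi(t)x$ for an exponentially stable $C_0$-semigroup $\Phi(t)$. Its generator $A_P$ is a
realization of $A-BB^*P$, where $(Px,x)$ is the optimal cost; see \cite{LT,ABL13}.

In the models of continuum mechanics the squared norm of $Y$ is a physical energy, which the free
dynamics does not increase. Accordingly, we call a bounded, self-adjoint and \emph{coercive} operator
$H$ an \emph{energy} for a $C_0$-semigroup $S(t)$ if
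\begin{equation}\label{e:energy}
S(t)^*HS(t)\le H\qquad\forall t\ge0\,.
\end{equation}
We call $H$ a \emph{quasi-energy} for $S(t)$ if it is an energy for $e^{-\lambda t}S(t)$, for some
$\lambda\ge0$. Thus $S(t)$ has an energy exactly when it is similar to a contraction semigroup, that
is, when its generator is dissipative in an equivalent inner product. This gives access to
von Neumann's inequality and to Kato's theory of fractional powers.
Stability does not provide an energy. Counterexamples go back to Foguel \cite{Foguel} and Packel
\cite{Packel}; they can be exponentially stable (Chernoff \cite{Chernoff}) and even analytic
(Le Merdy \cite{LeMerdy}). For recent accounts see \cite{OT} and \cite[\S\,6.6]{MR}.

There are two obvious candidates for an energy of $\Phi(t)$, namely $I$ and $P$, and in general both
fail (Remarks~\ref{r:candidates}). Three classical settings offer other routes.
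\begin{enumerate}
\item[i)] If $B$ is bounded, then so is $A_P-A$, and an energy for $e^{At}$ is a quasi-energy for
$\Phi(t)$.
\item[ii)] In the parabolic class $\Phi(t)$ is analytic, and \cite{LeMerdy} reduces the matter to
the boundedness of the imaginary powers of $-A_P$.
\item[iii)] In the hyperbolic class $L^2$ controls produce continuous states. An energy for $e^{At}$
can then be converted into one for $\Phi(t)$ by means of two Gramians. We include this short
computation below and claim no novelty for it.
\end{enumerate}

Coupled hyperbolic-parabolic systems need not belong to any of these settings. For such systems
Acquistapace, Bucci and Lasiecka \cite{ABL05,ABL13} introduced a class in which $B^*e^{A^*t}$ is the
sum of a term of size $t^{-\gamma}$, with $\gamma<1$, and of a term which is bounded from $Y$ into
$L^p$ for all finite $p$. The semigroups need not be analytic, $L^2$ controls need not give
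continuous states, and the gain $B^*P$ is only known to be densely defined.
Acquistapace and Bucci proved uniqueness for the Riccati equation in \cite{AB23}. In \cite{AB21}
they determined $\cD(A_P)$, under a restriction on the parameters. The three physical models
reviewed in \cite{AB21} all have a contractive free dynamics, but the description of $\cD(A_P)$ does
not tell whether this structure survives in the closed loop.

\smallskip
{\bf Question.} {\em If the free dynamics has an energy, does the optimal state semigroup have one?}

\smallskip
\noindent
We have not found this question in the literature. Theorem~\ref{t:main} answers it positively, for
every bounded $R$, in a class which contains the four mentioned above, and proves the converse too.
Theorem~\ref{t:sharp} shows that the integrability condition which defines this class cannot be
weakened. For a singularity $t^{-\gamma}$ and a single exponent $p\in[2,\infty]$, the exact
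constraint is
\begin{equation}\label{e:constraint}
\frac1p<1-\gamma\,.
\end{equation}

The positive answer rests on Theorem~\ref{t:feedback}, which concerns general feedbacks. The closest
perturbation results that we know for the similarity problem are those of Holbrook \cite{Holbrook}
and Badea \cite{Badea}, which require the powers of two operators to be close at a prescribed rate.
In our class $\|\Phi(t)-e^{At}\|$ obeys no rate as $t\to0^+$ (Remark~\ref{r:norate}). We use instead
the link between similarity and exact observability found by Grabowski and Callier \cite{GC}, the
bisection argument of Christ and Kiselev \cite{CK}, and the equi-integrability of Hilbertian
families in $L^q$, $q<2$, which is familiar from the work of Rosenthal \cite{Rosenthal} and Maurey
\cite{Maurey}.

\medskip
The next two subsections contain the hypotheses and the statements. The positive results are proved
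in Section~\ref{s:proofs}. Section~\ref{s:pde} gives the counterexample and then turns to the three
physical models.

\subsection{Underlying framework: a single summability exponent}
We write $p'$ for the conjugate exponent of $p$, and $A^\vartheta$, $A_P^\vartheta$ for the
fractional powers of $-A$, $-A_P$. The letter $c$ denotes constants which may change from line to
line.

\begin{assumptions}[Basic hypotheses]\label{a:basic}
$Y$, $U$, $Z$ are separable complex Hilbert spaces. The operator $A$ generates a $C_0$-semigroup on
$Y$ with $\|e^{At}\|\le Me^{-\omega t}$, $\omega>0$. Moreover $B\in\cL(U,[\cD(A^*)]')$ and
$R\in\cL(Y,Z)$.
\end{assumptions}

The state is $y(t)=e^{At}x+(Lu)(t)$, where $(Lu)(t)\in[\cD(A^*)]'$ is defined by
\begin{equation}\label{e:L}
\big\langle(Lu)(t),z\big\rangle=\int_0^t\big(u(s),B^*e^{A^*(t-s)}z\big)_U\,ds\,,
\qquad z\in\cD(A^*)\,.
\end{equation}

\begin{assumptions}\label{a:main}
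There are $T>0$, an exponent $p\in[2,\infty]$, a non-increasing function
$k\colon(0,T]\to[0,\infty)$ and a decomposition
\[
B^*e^{A^*t}z=F(t)z+G(t)z\,,\qquad 0<t\le T,\ z\in\cD(A^*)\,,
\]
such that
\begin{enumerate}
\item[1.] $F(t)\in\cL(Y,U)$ and $\|F(t)\|\le k(t)$ for $0<t\le T$;
\item[2.] the map $z\mapsto G(\cdot)z$ extends to an element of $\cL(Y,L^p(0,T;U))$;
\item[3.] $k\in L^{p'}(0,T)$.
\end{enumerate}
\end{assumptions}

The hyperbolic class is the case $F=0$, $p=2$. Bounded control operators, the parabolic class and
the systems with a singular estimate are covered by $G=0$, $p=\infty$. For $k(t)=Nt^{-\gamma}$,
item 3 is the constraint \eqref{e:constraint}. The systems of \cite{ABL13,AB21} satisfy
\begin{equation}\label{e:ABL}
\text{item 1 with $k(t)=Nt^{-\gamma}$, $0<\gamma<1$, and item 2 for all $p<\infty$,}
\end{equation}
and hence satisfy the Assumptions~\ref{a:main} for all large finite $p$.

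Those papers also require exponential decay of $F$ and, for some $\epsilon>0$ and $q\in(1,2)$,
\begin{equation}\label{e:eps}
\begin{gathered}
G(\cdot){A^*}^{-\epsilon}\in\cL(Y,C([0,T];U))\,,\qquad
R^*R\in\cL(\cD(A^\epsilon),\cD({A^*}^\epsilon))\,,\\
B^*e^{A^*\cdot}{A^*}^{\epsilon}\in\cL(Y,L^q(0,T;U))\,.
\end{gathered}
\end{equation}
We refer to all these requirements together as \cite[Assumptions~1.4]{AB21}. Under them,
\cite[Theorem~1.5]{ABL13} gives
\begin{equation}\label{e:known}
B^*P\in\cL(\cD(A^\epsilon),U)\,,\qquad A_Px=A(x-A^{-1}BB^*Px)\quad\forall x\in\cD(A_P)\,.
\end{equation}
We need \eqref{e:known} only in the last part of Corollary~\ref{c:powers}. The optimal state
semigroup itself exists without \eqref{e:eps}.

\begin{proposition}\label{p:genesis}
Under the Assumptions~\ref{a:basic} and \ref{a:main}, each $x\in Y$ has a unique optimal control
$\hat u_x$, and $x\mapsto\hat u_x$ belongs to $\cL(Y,L^p(0,\infty;U))$. The formula
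$\Phi(t)x=e^{At}x+(L\hat u_x)(t)$ defines an exponentially stable $C_0$-semigroup on $Y$, and
$\hat u_x(t+\cdot)=\hat u_{\Phi(t)x}$ for all $t\ge0$.
\end{proposition}

\subsection{An energy for the semigroup: statement of the main results}
We first dispose of the two obvious candidates.

\begin{remarks}\label{r:candidates}
i) Comparison with the control $u=0$ gives, for all $\tau>0$,
\[
(Px,x)\le M^2\|R\|^2\Big(\tau\|x\|^2+\frac1{2\omega}\|e^{A\tau}x\|^2\Big)\,.
\]
So $P$ can be coercive only if $e^{A\tau}$ is bounded below for small $\tau$. This already excludes
the heat equation.

\noindent
ii) An energy for $e^{At}$ need not be even a quasi-energy for $\Phi(t)$. Let $Y=\ell^2$,
$U=Z=\mathbb C$, and
\[
Ae_n=(-1+in)e_n\,,\qquad B^*z=\sum_{n\ge1}n^{-1/2}z_n\,,\qquad Rx=\sqrt3\,x_1\,.
\]
Then $e^{At}$ is contractive. With $F=0$, condition \eqref{e:ABL} follows from the embedding
$H^{1/2}\subset L^p$ on the circle. Condition \eqref{e:eps} holds with $\epsilon=1/4$, by the
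Cauchy-Schwarz inequality and Parseval's identity. The cost involves only $y_1$, and the scalar
Riccati equation gives $\hat u=-\hat y_1$. Hence, for finitely supported $z$,
\[
\re(A_P^*z,z)=-\|z\|^2-\re\Big(\overline{z_1}\sum_{n\ge1}n^{-1/2}z_n\Big)\,.
\]
This is unbounded above on unit vectors, so $\|\Phi(t)\|\le e^{\lambda t}$ fails for every $\lambda$.
\end{remarks}

\begin{theorem}[Main result]\label{t:main}
Let the Assumptions~\ref{a:basic} and \ref{a:main} hold. Then $\Phi(t)$ has an energy if and only if
$e^{At}$ has one. In that case, for each $\nu\ge0$ such that $e^{\nu t}\Phi(t)$ is exponentially
stable, there is an energy $H$ with
\begin{equation}\label{e:decay}
\re(HA_Px,x)\le-\nu\,(Hx,x)\qquad\forall x\in\cD(A_P)\,.
\end{equation}
\end{theorem}

Without item 3 of the Assumptions~\ref{a:main} the conclusion fails, even if one takes the existence
and the stability of $\Phi(t)$ for granted.

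\begin{theorem}[Sharpness]\label{t:sharp}
Let $p\in[2,\infty]$, and let $k\colon(0,T]\to[0,\infty)$ be non-increasing with
$k\notin L^{p'}(0,T)$. There are $A$, $B$, $R$ which satisfy the Assumptions~\ref{a:basic} and
items 1 and 2 of the Assumptions~\ref{a:main}, and are such that
\begin{enumerate}
\item[a)] $\|e^{At}\|\le e^{-t}$, and $L$ is bounded from $L^2(0,\infty;U)$ to $L^2(0,\infty;Y)$;
\item[b)] the optimal states form an exponentially stable $C_0$-semigroup $\Phi(t)$ on $Y$;
\item[c)] $\Phi(t)$ has no energy.
\end{enumerate}
\end{theorem}

To state the perturbation theorem, let $S(t)$ be a $C_0$-semigroup on $Y$ and let $1\le p\le\infty$.
By an \emph{$L^p$ output} of $S(t)$ we mean a linear map $x\mapsto u_x$ from $Y$ to
$L^p_{\rm loc}([0,\infty);U)$ such that
\[
\|u_x\|_{L^p(0,1;U)}\le c\,\|x\|\,,\qquad u_x(t+\cdot)=u_{S(t)x}\quad\forall t\ge0\,.
\]
This is the usual notion of an admissible observation; see \cite{Staffans}.

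\begin{theorem}[Invariance under feedback]\label{t:feedback}
Let $Y$, $U$ be separable Hilbert spaces, let $\Psi(t)$, $\Phi(t)$ be any two $C_0$-semigroups on
$Y$, and let $1\le p\le\infty$. Suppose that there are an $L^p$ output $u$ of $\Phi(t)$ and an
$L^{p'}$ output $v$ of $\Psi(t)^*$ such that
\begin{equation}\label{e:loop}
\big(\Phi(t)x-\Psi(t)x,z\big)_Y=\int_0^t\big(u_x(s),v_z(t-s)\big)_U\,ds\,,
\qquad x,z\in Y,\ t\ge0\,.
\end{equation}
Then $\Phi(t)$ has a quasi-energy if and only if $\Psi(t)$ has one. If $p\ne2$ and one of the two
semigroups is contractive, then the other has quasi-energies arbitrarily close to $I$ in $\cL(Y)$.
\end{theorem}

\begin{remark}
Identity \eqref{e:loop} is the variation of constants formula for a closed loop. With $U=Y$, it
holds for Miyadera-Voigt perturbations, where $p=1$ and $v_z=\Psi(\cdot)^*z$, and for
Desch-Schappacher perturbations, where $p=\infty$ and $u_x=\Phi(\cdot)x$. We understand these in the
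form given in \cite[Corollaries~III.3.16 and III.3.3]{EN}. Both kinds of perturbation therefore
preserve similarity to a quasi-contraction semigroup.
\end{remark}

Finally we return to the generator. Under \cite[Assumptions~1.4]{AB21} it is known that
$\cD(A_P)\subset\cD(A^\vartheta)$ for $\vartheta<1-\gamma$, and \cite[Theorem~1.9]{AB21} describes
$\cD(A_P)$ when $\epsilon<1-\gamma$. An energy allows us to treat the fractional powers of $A_P$ as
well. The endpoint $\vartheta=1$ in part c) below is the result of \cite{AB21}.

\begin{corollary}\label{c:powers}
Let the Assumptions~\ref{a:basic} and \ref{a:main} hold, and let $e^{At}$ have an energy.
\begin{enumerate}
\item[a)] There is $\kappa$ such that $\|f(A_P)\|\le\kappa\sup_{\re\zeta\le0}|f(\zeta)|$ for all
rational $f$ bounded on the left half-plane. In particular, every A-stable rational scheme for
$y'=A_Py$, such as Crank-Nicolson, is stable uniformly in the step size. Moreover,
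\[
\cD(A_P^\vartheta)=[Y,\cD(A_P)]_\vartheta=(Y,\cD(A_P))_{\vartheta,2}\,,\qquad0<\vartheta<1\,.
\]
\item[b)] If \eqref{e:ABL} holds, then $\cD(A_P^\vartheta)=\cD(A^\vartheta)$ for
$0<\vartheta<1-\gamma$.
\item[c)] If \cite[Assumptions~1.4]{AB21} hold with $\epsilon<1-\gamma$, then
\[
\cD(A_P^\vartheta)=\big\{x\in\cD(A^\epsilon)\colon\,x-A^{-1}BB^*Px\in\cD(A^\vartheta)\big\}\,,
\qquad\epsilon\le\vartheta\le1\,.
\]
\end{enumerate}
\end{corollary}

\section{From the open loop to the closed loop}\label{s:proofs}
We start with Proposition~\ref{p:genesis}, whose proof is a variant of the variational argument of
\cite{LT,ABL13}. We then prove Theorem~\ref{t:feedback}, and deduce Theorem~\ref{t:main} and its
corollary. Lebesgue spaces are taken over $(0,\infty)$ unless an interval is shown.

\begin{proof}[Proof of Proposition~\ref{p:genesis}]
{\bf 1.} Put $Q=R^*R$, and fix $\tau\in(0,T)$ with $\|Q\|(\int_0^\tau k)^2\le1/2$. Let $F_0=F$ on
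$(0,\tau)$ and $F_0=0$ elsewhere, and let $G_0(t)=B^*e^{A^*t}-F_0(t)$ for $t>0$.

Since $k$ is bounded on $[\tau,T]$, we have $\|B^*e^{A^*\cdot}z\|_{L^p(\tau,T;U)}\le c\|z\|$.
We apply this to $e^{A^*n(T-\tau)}z$, $n\ge0$, and sum over $n$. Together with item 2 on $(0,\tau)$,
this gives
\begin{equation}\label{e:G0}
\|e^{\omega\,\cdot/2}\,G_0(\cdot)z\|_{L^r}\le c\,\|z\|\,,\qquad1\le r\le p,\ z\in\cD(A^*)\,.
\end{equation}
As $p'\le2\le p$ and $k\in L^{p'}(0,T)$, we obtain in particular
\begin{equation}\label{e:adm}
\|B^*e^{A^*\cdot}z\|_{L^{p'}}\le c\,\|z\|\,.
\end{equation}

\smallskip\noindent
{\bf 2.} Split $L=L_0+L_1$ by inserting $F_0$ and $G_0$ in \eqref{e:L}. By Young's inequality, $L_0$
and $L_0^*$ act on every $L^r$ with norm at most $\int_0^\tau k$. By \eqref{e:G0} with $r=2$, the
operator $L_1$ is bounded from $L^2$ to $L^\infty$. For a step function $f$ with values in
$\cD(A^*)$ we have $(L_1^*f)(s)=\int_s^\infty G_0(t-s)f(t)\,dt$, whence
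\[
\|(L_1^*f)(s)\|^2\le\frac1\omega\int_s^\infty\big\|e^{\omega(t-s)/2}G_0(t-s)f(t)\big\|^2\,dt\,.
\]
Take the $L^{r/2}$ norm in $s$, for $r=2$ and for $r=p$. Minkowski's inequality and \eqref{e:G0}
give $\|L_1^*f\|_{L^r}\le c\|f\|_{L^2}$. Thus the operators
\begin{equation}\label{e:L1}
L_1\colon L^2\to L^2\cap L^\infty\,,\qquad L_1^*\colon L^2\to L^2\cap L^p
\end{equation}
are bounded.

\smallskip\noindent
{\bf 3.} In particular $L$ is bounded on $L^2$. So $J$ has a unique minimizer $\hat u$, which is
characterized by $\hat u=-L^*Q\hat y$ with $\hat y=e^{A\cdot}x+L\hat u$. The pair $(\hat u,\hat y)$
depends linearly and boundedly on $x$, in $L^2$. We rewrite the optimality condition as
\[
(I+L_0^*QL_0)\,\hat u=-L_1^*Q\hat y-L_0^*Q\big(e^{A\cdot}x+L_1\hat u\big)\,.
\]
By \eqref{e:L1}, the right hand side has norm at most $c\|x\|$ in $L^2\cap L^p$. The operator
$L_0^*QL_0$ has norm at most $1/2$ on both $L^2$ and $L^p$. The Neumann series therefore yields
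$\|\hat u\|_{L^p}\le c\|x\|$.

\smallskip\noindent
{\bf 4.} By \eqref{e:L} and \eqref{e:adm}, $(L\hat u)(t)$ belongs to $Y$ for every $t$, and
\begin{equation}\label{e:diff}
\|\Phi(t)x-e^{At}x\|\le\|\hat u_x\|_{L^p(0,t;U)}\,
\sup_{\|z\|\le1}\|B^*e^{A^*\cdot}z\|_{L^{p'}(0,t;U)}\le c\,\|x\|\,.
\end{equation}
As $t\to0^+$, the first factor tends to $0$ if $p<\infty$. If $p=\infty$, the second factor is at
most $\int_0^tk+ct$. Hence $\Phi(t)x\to x$ in both cases.

The control $\hat u_x(t+\cdot)$ is optimal for the initial state $\Phi(t)x$, since otherwise
$\hat u_x$ could be improved on $(t,\infty)$. By uniqueness it equals $\hat u_{\Phi(t)x}$, and the
semigroup law follows. Finally $\Phi(\cdot)x\in L^2$ for all $x$, so $\Phi(t)$ is exponentially
stable by Datko's theorem \cite[Theorem~V.1.8]{EN}.
\end{proof}

The next lemma is the reason why Theorem~\ref{t:feedback} needs no smallness hypothesis. The
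argument is classical (cf.~\cite{Rosenthal,Maurey}).

\begin{lemma}\label{l:small}
Let $1\le q<2$ and $\cV\in\cL(Y,L^q(0,1;U))$. Then
\[
\lim_{\tau\to0^+}\ \sup_{\|z\|\le1}\|\cV z\|_{L^q(0,\tau;U)}=0\,.
\]
\end{lemma}

\begin{proof}
Suppose not. Then we can choose inductively unit vectors $z_j$ and disjoint intervals
$\Delta_j=(\tau_{j+1},\tau_j)$ with $\|\cV z_j\|_{L^q(\Delta_j;U)}\ge\delta$, for a fixed
$\delta>0$. Let $z=\sum_{j\le n}\sigma_jz_j$, and let $\mathbb E$ denote the average over all signs
$\sigma_j=\pm1$. We have $\mathbb E\|z\|^2=n$ and $z_j=\mathbb E(\sigma_jz)$. By convexity,
\[
n\delta^q\le\sum_{j\le n}\mathbb E\,\|\cV z\|_{L^q(\Delta_j;U)}^q
\le\|\cV\|^q\,\mathbb E\|z\|^q\le\|\cV\|^q\,n^{q/2}\,.
\]
This is false for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:feedback}]
{\bf 0.} The hypothesis is preserved by each of the following operations.
\begin{itemize}
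\item Pass to an equivalent inner product $(H\cdot,\cdot)$, and replace $v_z$ by $v_{Hz}$.
\item Multiply $\Phi(t)$, $\Psi(t)$, $u_x(t)$ and $v_z(t)$ by $e^{-\lambda t}$.
\item Replace $(\Phi,\Psi,u,v,p)$ by $(\Psi^*,\Phi^*,v,-u,p')$.
\end{itemize}
Also, \eqref{e:energy} says that $\|H^{1/2}S(t)H^{-1/2}\|\le1$. Taking adjoints, we see that
\begin{equation}\label{e:dual}
H\text{ is an energy for }S(t)\iff H^{-1}\text{ is an energy for }S(t)^*\,.
\end{equation}
We may therefore assume that $p\ge2$ and that one of the two semigroups is contractive. If $p=2$, we
may assume that it is $\Psi(t)$. We must find a quasi-energy for the other semigroup, close to $I$
if $p>2$.

\smallskip\noindent
{\bf 1.} Let both semigroups be bounded by $M_0e^{\lambda_0t}$, with $\lambda_0\ge0$. For
$\lambda>\lambda_0$ set
\[
c_u=\sup_{\|x\|\le1}\|e^{-\lambda\cdot}u_x\|_{L^p}\,,\qquad
c_v=\sup_{\|z\|\le1}\|e^{-\lambda\cdot}v_z\|_{L^{p'}}\,.
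\]
Cutting $(0,\infty)$ into intervals of length $\tau\le1$, we find
\[
c_v\le\frac{M_0}{1-e^{-(\lambda-\lambda_0)\tau}}\,\sup_{\|z\|\le1}\|v_z\|_{L^{p'}(0,\tau;U)}\,,
\]
and likewise for $c_u$. So both constants are finite, and they do not increase with $\lambda$.
If $p>2$, then $p'<2$ and Lemma~\ref{l:small} shows that $c_v\to0$ as $\lambda\to\infty$. In that
case, given any $\delta\in(0,1/2)$, we choose $\lambda$ such that
\begin{equation}\label{e:delta}
\frac{c_u\,c_v}{1-2^{1/p-1/2}}\le\delta\,.
\end{equation}
If $p=2$ we take any $\lambda>\lambda_0$.

From now on the factor $e^{-\lambda t}$ is absorbed into $\Phi$, $\Psi$, $u$ and $v$. Both
semigroups are then exponentially stable, and we look for an energy.

\smallskip\noindent
{\bf 2.} Let $p=2$. Define bounded non-negative operators by
\[
(W_ux,x)=\|u_x\|_{L^2}^2\,,\qquad(W_vz,z)=\|v_z\|_{L^2}^2\,,
\]
and put $\Sigma=I+W_v$. Since $\Psi(t)$ is contractive,
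\[
(\Sigma\Psi(t)^*z,\Psi(t)^*z)+\|v_z\|_{L^2(0,t;U)}^2\le(\Sigma z,z)\,.
\]
Hence \eqref{e:loop} and the Cauchy-Schwarz inequality give
\[
|(\Phi(t)x,z)|^2\le\Big[(\Sigma^{-1}x,x)+\|u_x\|_{L^2(0,t;U)}^2\Big](\Sigma z,z)\,.
\]
With $z=\Sigma^{-1}\Phi(t)x$ this becomes
\begin{equation}\label{e:p2}
(\Sigma^{-1}\Phi(t)x,\Phi(t)x)\le(\Sigma^{-1}x,x)+\|u_x\|_{L^2(0,t;U)}^2\,.
\end{equation}
The last term equals $(W_ux,x)-(W_u\Phi(t)x,\Phi(t)x)$. So $\Sigma^{-1}+W_u$ is an energy for
$\Phi(t)$.

\smallskip\noindent
{\bf 3.} Let $p>2$. The Gramian $W_v$ is no longer available. We drive both semigroups by the same
sequence of impulses, and compare the states which they reach. Fix $h>0$ and $D\in\cL(Y)$. For
$\xi=(\xi_n)_{n\ge0}\in\ell^2(Y)$ put
\[
\Pi_\Phi\,\xi=\sum_{n\ge0}\Phi(nh)D\xi_n\,,\qquad\Pi_\Psi\,\xi=\sum_{n\ge0}\Psi(nh)D\xi_n\,.
\]
By exponential stability these operators are bounded from $\ell^2(Y)$ to $Y$.

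\begin{claim}\label{claim}
For every $h$ and $D$ we have $\|\Pi_\Phi-\Pi_\Psi\|\le\delta\,\|\Pi_\Phi\|$.
\end{claim}

For finitely supported $\xi$ define
\[
(\cW\xi)(s)=\sum_{n\colon nh>s}u_{D\xi_n}(nh-s)\,,\qquad s>0\,.
\]
Summing \eqref{e:loop} over $t=nh$, $x=D\xi_n$ gives
$(\Pi_\Phi\xi-\Pi_\Psi\xi,z)=\int_0^\infty((\cW\xi)(s),v_z(s))\,ds$. Consequently
\begin{equation}\label{e:alpha}
\|\Pi_\Phi-\Pi_\Psi\|\le c_v\,\alpha\,,
\end{equation}
where $\alpha$ is the supremum of $\|\cW\xi\|_{L^p}$ over the finitely supported $\xi$ of norm $1$.

Take such a $\xi$, and for $m\ge0$ let $x_m=\sum_{n\ge m}\Phi((n-m)h)D\xi_n$. This is the image
under $\Pi_\Phi$ of a shifted tail of $\xi$, so $\|x_m\|\le\|\Pi_\Phi\|$. Since $u$ is an output of
$\Phi(t)$,
\begin{equation}\label{e:tail}
\sum_{n\ge m}u_{D\xi_n}(nh-s)=u_{x_m}(mh-s)\qquad\text{for a.e. }s\in(0,mh)\,.
\end{equation}
In particular $\cW\xi=u_{x_m}(mh-\cdot)$ on $((m-1)h,mh)$. By Young's inequality,
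\[
\|\cW\xi\|_{L^p}\le c_u\|(x_m)\|_{\ell^p}\le c_u\|(x_m)\|_{\ell^2}
\le c_u\|D\|\sum_{n\ge0}\|\Phi(nh)\|\,.
\]
This bound depends on $h$, but it shows that $\alpha<\infty$.

To improve it we bisect as in \cite{CK}. Let $m$ be the least index with
$\sum_{n\le m}\|\xi_n\|^2\ge1/2$. Let $\xi^-$ and $\xi^+$ be the restrictions of $\xi$ to $\{n<m\}$
and to $\{n>m\}$. Both have norm at most $2^{-1/2}$. By \eqref{e:tail},
\[
\cW\xi=\one_{(0,mh)}\cW\xi^-+\one_{(mh,\infty)}\cW\xi^++\one_{(0,mh)}\,u_{x_m}(mh-\cdot)\,.
\]
The first two terms have disjoint supports, so their sum has $L^p$ norm at most
$2^{1/p}2^{-1/2}\alpha$. The third has norm at most $c_u\|\Pi_\Phi\|$. Taking the supremum over
$\xi$, we obtain
\[
\alpha\le2^{1/p-1/2}\,\alpha+c_u\|\Pi_\Phi\|\,.
\]
As $p>2$ and $\alpha<\infty$, the first term on the right can be absorbed. Now \eqref{e:alpha} and
\eqref{e:delta} prove Claim~\ref{claim}.

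\smallskip\noindent
{\bf 4.} Let $S_0$ be the contractive one of $\Phi$, $\Psi$, and let $S_1$ be the other. Choose
\[
D=\big(I-S_0(h)S_0(h)^*\big)^{1/2}\,.
\]
The series for $\Pi_{S_0}\Pi_{S_0}^*$ telescopes to $I$, so $\Pi_{S_0}^*$ is an isometry.
Whichever of the two semigroups $S_0$ is, Claim~\ref{claim} gives $\|\Pi_\Phi\|\le1/(1-\delta)$, and
then
\[
\|\Pi_{S_1}^*-\Pi_{S_0}^*\|\le\delta_1:=\frac{\delta}{1-\delta}<1\,.
\]
Consider the operator
\[
\Sigma_h:=\Pi_{S_1}\Pi_{S_1}^*=\sum_{n\ge0}S_1(nh)\big(I-S_0(h)S_0(h)^*\big)S_1(nh)^*\,.
\]
It satisfies
\[
(1-\delta_1)^2I\le\Sigma_h\le(1+\delta_1)^2I\,,\qquad
S_1(mh)\,\Sigma_h\,S_1(mh)^*\le\Sigma_h\quad\forall m\in\mathbb N\,,
\]
the latter because the left hand side is a tail of the series.

Now let $h=2^{-j}$. Along a subsequence, $\Sigma_h$ converges in the weak operator topology to an
operator $\Sigma$ with the same two-sided bounds. We have $S_1(t)\Sigma S_1(t)^*\le\Sigma$ for all
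dyadic rationals $t\ge0$, and then for all $t\ge0$ by the strong continuity of $S_1(t)^*$.
By \eqref{e:dual}, $\Sigma^{-1}$ is an energy for $S_1(t)$. It is as close to $I$ as we wish,
provided that $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
By Proposition~\ref{p:genesis}, $x\mapsto\hat u_x$ is an $L^p$ output of $\Phi(t)$. By
\eqref{e:adm}, $z\mapsto B^*e^{A^*\cdot}z$ extends to an $L^{p'}$ output of $e^{A^*t}$. By
\eqref{e:L} and density, \eqref{e:loop} holds with $\Psi(t)=e^{At}$. So, if one of the two
semigroups has an energy, Theorem~\ref{t:feedback} provides a quasi-energy $H_0$ for the other,
which we denote by $S(t)$. Thus $S(t)^*H_0S(t)\le e^{2\lambda t}H_0$ for some $\lambda\ge0$.

A standard correction removes $\lambda$. Let $\nu\ge0$ be such that $e^{\nu t}S(t)$ is exponentially
stable; the value $\nu=0$ always qualifies. Put
\[
H=H_0+2(\lambda+\nu)\int_0^\infty e^{2\nu t}S(t)^*H_0S(t)\,dt\,.
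\]
This operator is bounded and coercive. For $x$ in the domain of the generator, the function
$f(t)=e^{2\nu t}(H_0S(t)x,S(t)x)$ satisfies $f'\le2(\lambda+\nu)f$. Therefore
\[
e^{2\nu t}(HS(t)x,S(t)x)=f(t)+2(\lambda+\nu)\int_t^\infty f(s)\,ds
\]
is non-increasing. By density, $H$ is an energy for $S(t)$. When $S=\Phi$, differentiation at $t=0$
gives \eqref{e:decay}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:powers}]
a) By Theorem~\ref{t:main}, $A_P$ is invertible and maximal dissipative in an equivalent inner
product. The first assertion is then von Neumann's inequality for the half-plane. The second is
Kato's theorem on the fractional powers of such operators, in the form given in
\cite[\S\,4.3]{Lunardi}. Both apply to $A$ as well.

\smallskip\noindent
b) By \eqref{e:ABL} and H\"older's inequality, for large finite $p$ and $t\le T$,
\[
\|B^*e^{A^*\cdot}z\|_{L^{p'}(0,t;U)}\le c\,\big(t^{1-\gamma-1/p}+t^{1-2/p}\big)\|z\|\,.
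\]
We insert this in \eqref{e:diff}, and also in \eqref{e:L} with a constant control. As in the proof
of \cite[Lemma~1.8]{AB21}, we obtain
\begin{equation}\label{e:holder}
\|\Phi(t)-e^{At}\|+\|(e^{At}-I)A^{-1}B\|=O(t^\beta)\quad\text{as }t\to0^+,
\qquad\forall\beta<1-\gamma\,.
\end{equation}
By a) and \cite[Proposition~5.7]{Lunardi}, $x\in\cD(A_P^\vartheta)$ if and only if
$\int_0^1t^{-2\vartheta-1}\|\Phi(t)x-x\|^2dt$ is finite. The same holds for $A$ and $e^{At}$.
So \eqref{e:holder} proves b). It also shows that $A^{-1}B\in\cL(U,\cD(A^\beta))$ for
$0<\beta<1-\gamma$.

\smallskip\noindent
c) Fix $\beta\in(\epsilon,1-\gamma)$. By the moment inequality, for $\lambda\ge1$,
\[
\|A^\epsilon(\lambda-A)^{-1}B\|\le\|A^{1+\epsilon-\beta}(\lambda-A)^{-1}\|\,\|A^\beta A^{-1}B\|
\le c\,\lambda^{\epsilon-\beta}\,.
\]
In view of \eqref{e:known}, for large $\lambda$ the operator $\Lambda=I+(\lambda-A)^{-1}BB^*P$ is an
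automorphism of $\cD(A^\epsilon)=\cD(A_P^\epsilon)$. On $\cD(A_P)$ it equals
$(\lambda-A)^{-1}(\lambda-A_P)$, again by \eqref{e:known}, so it maps $\cD(A_P)$ isomorphically onto
$\cD(A)$. By a) and reiteration, it maps $\cD(A_P^\vartheta)$ onto $\cD(A^\vartheta)$ for
$\epsilon\le\vartheta\le1$. Thus $x\in\cD(A^\epsilon)$ belongs to $\cD(A_P^\vartheta)$ if and only
if $\Lambda x\in\cD(A^\vartheta)$. It remains to note that
\[
\Lambda x-(x-A^{-1}BB^*Px)=\lambda(\lambda-A)^{-1}A^{-1}BB^*Px\in\cD(A)\,.\qedhere
\]
\end{proof}

\section{The constraint on $k$ and $p$: a counterexample and three models}\label{s:pde}
We first prove Theorem~\ref{t:sharp}. The idea is to obtain a semigroup of Foguel-Packel type
\cite{Foguel,Packel} as the solution of an LQ problem. As in Lebow's analysis of Foguel's operator
\cite{Lebow}, a lacunary sequence of times then contradicts von Neumann's inequality. Afterwards we
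check the constraint for the models of \cite[Section~3]{AB21}.

\subsection{Two transport equations: proof of Theorem~\ref{t:sharp}}
\mbox{}

\smallskip
{\em The coefficients.}
Extend $k$ by zero for $r>T$, and let $g(r)=\min\{k(r),1/r\}$. This function is non-increasing, and
it is not in $L^{p'}$ near $0$. Indeed, otherwise $r\,g(r)^{p'}\to0$ as $r\to0^+$, so that $g=k$
near $0$, contrary to the hypothesis on $k$.

We can therefore choose negative integer powers of two $h_1>h_2>\dots$ such that
\[
h_{j+1}\le h_j/4\,,\qquad\|g\|_{L^{p'}(I_j)}\ge2^j\,,\qquad\text{where }I_j:=(h_{j+1},h_j/2)\,.
\]
By duality there are functions $\mu_j\ge0$, supported in $I_j$, with
\[
\|\mu_j\|_{L^p}\le2^{-j}\,,\qquad\int f_j=1\,,\qquad\text{where }f_j:=g\mu_j\,.
\]
The reflected intervals $h_j-I_j\subset(h_j/2,h_j)$ are pairwise disjoint. Set
\[
b(r)=\sum_j\mu_j(h_j-r)\,,\quad\varphi(r)=1+\int_r^\infty b^2\,,\quad
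(Eu)(r)=\sum_j\one_{I_j}(r)\,u(h_j-r)\,.
\]
Then $b$ is supported in $(0,1)$, and $\|b\|_{L^2}\le\|b\|_{L^p}\le1$. Hence $1\le\varphi\le2$.
The operator $E$ is a contraction on $L^2$. All functions of $r$ are extended by zero to $r<0$.

\smallskip
{\em The PDE problem.}
For $t,r>0$ consider
\[
\begin{cases}
z_t=z_r-z+g\,Eu\,,\\
w_t=-w_r-w+b\,u\,,\qquad w(t,0)=0\,,
\end{cases}
\qquad
J(u)=\int_0^\infty\!\!\!\int_0^\infty\Big(\frac{2|w|^2}{\varphi}+|u|^2\Big)\,dr\,dt\,.
\]
Let $V(t)$ be the right shift on $L^2$. We take $Y=L^2\times L^2$, $U=Z=L^2$, and
\begin{gather*}
e^{At}(z,w)=e^{-t}\big(V(t)^*z,V(t)w\big)\,,\qquad\cD(A^*)=H_0^1\times H^1\,,\\
B^*(z,w)=E^*(gz)+bw\,,\qquad R(z,w)=(2/\varphi)^{1/2}w\,.
\end{gather*}

\smallskip
{\em Verification of the hypotheses and of} a).
The operator $B^*$ is bounded on $\cD(A^*)$, by Hardy's inequality and the embedding
$H^1\subset L^\infty$. Put
\[
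F(t)(z,w)=e^{-t}E^*\big(g\,V(t)z\big)\,,\qquad G(t)(z,w)=e^{-t}\,b\,V(t)^*w\,.
\]
Since $V(t)z$ vanishes on $(0,t)$, we have $\|F(t)\|\le g(t)\le k(t)$. Next,
\[
\|G(t)(z,w)\|^2\le\int_0^\infty b(r-t)^2\,|w(r)|^2\,dr\,.
\]
By Minkowski's inequality, $G$ is bounded from $Y$ into $L^p(0,\infty;U)$.

The second component of $L$ is bounded on $L^2$, by step 2 of the proof of
Proposition~\ref{p:genesis} applied to the equation for $w$ alone. The first component is
\begin{equation}\label{e:first}
\int_0^te^{-(t-s)}\,\big(g\,Eu(s)\big)(r+t-s)\,ds\,.
\end{equation}
On the segment $t+r=\ell$, its modulus is at most
$\int_r^\ell|(Eu(\ell-\rho))(\rho)|\,d\rho/\rho$. We apply the dual Hardy inequality on each segment
and integrate in $\ell$. This bounds the $L^2$ norm of \eqref{e:first} by $2\|u\|_{L^2}$, and a)
follows.

\smallskip
{\em The optimal pair.}
Write the initial state as $(z_0,\varphi\xi)$, with $\xi\in L^2$. We claim that the optimal control
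is
\[
\hat u(t)=-e^{-t}\,b\,V(t)\xi\,,
\]
which is square integrable because $b\in L^2$. Integration along characteristics gives the
corresponding second component:
\[
\hat w(t,r)=e^{-t}\xi(r-t)\Big(\varphi(r-t)-\int_{r-t}^rb^2\Big)=e^{-t}\varphi(r)\,\xi(r-t)\,.
\]
Hence $R^*R\hat y(s)=(0,2e^{-s}V(s)\xi)$, and
\[
(L^*R^*R\hat y)(t)=b\int_t^\infty e^{-(s-t)}V(s-t)^*\,2e^{-s}V(s)\xi\,ds
=e^{-t}\,b\,V(t)\xi=-\hat u(t)\,.
\]
This is the condition which characterizes the unique minimizer of $J$.

We have $(g\,E\hat u(s))(\rho)=-e^{-s}\sum_jf_j(\rho)\,\xi(h_j-\rho-s)$. Inserting this in
\eqref{e:first}, we find the optimal state
\begin{equation}\label{e:Phi}
\Phi(t)(z_0,\varphi\xi)=e^{-t}\Big(V(t)^*z_0-\sum_j\Gamma_j(t)\xi\,,\ \varphi\,V(t)\xi\Big)\,,
\end{equation}
where
\[
(\Gamma_j(t)\xi)(r)=\xi(h_j-t-r)\int_r^{r+t}f_j\,,\qquad r>0\,.
\]

\smallskip
{\em Verification of} b).
Clearly $\|\Gamma_j(t)\|\le1$, and $\Gamma_j(t)=0$ if $t\ge h_j$. The integral in $\Gamma_j(t)$
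vanishes unless $h_{j+1}-t<r<h_j/2$. If $t<h_{j+2}$, this forces
\[
r\in(h_{j+1}/2,\,h_j/2)\,,\qquad h_j-t-r\in(h_{j+1},\,h_j)\,.
\]
Each of these two families of intervals is pairwise disjoint. So the operators $\Gamma_j(t)$ with
$t<h_{j+2}$ form an orthogonal sum, of norm at most $1$. At most two indices satisfy
$h_{j+2}\le t<h_j$. Therefore $\|\sum_j\Gamma_j(t)\|\le3$, and $\|\Phi(t)\|\le c\,e^{-t}$.

If $\xi$ vanishes near $r=0$, only finitely many $j$ contribute to \eqref{e:Phi}, and each
$\|\Gamma_j(t)\|$ tends to $0$ as $t\to0^+$. By density, $\Phi(t)\to I$ strongly. The semigroup law
follows from the uniqueness of the optimal control, as in Proposition~\ref{p:genesis}.

\smallskip
{\em Verification of} c).
Suppose that $\Phi(t)$ has an energy. By von Neumann's inequality there is $\kappa$ such that
\begin{equation}\label{e:vN}
\|\pi(\Phi(\eta))\|\le\kappa\max_{|\zeta|=1}|\pi(\zeta)|
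\end{equation}
for all $\eta>0$ and all polynomials $\pi$. Fix $N\ge1$, and let
\[
\eta=h_{N+1}\,,\qquad\xi=\eta^{-1/2}\one_{(0,\eta)}\,,\qquad
x=(0,\varphi\xi)\,,\qquad x'=(\xi,0)\,.
\]
For an integer $n\ge0$, the number $(\Gamma_j(n\eta)\xi,\xi)$ vanishes unless $n\ge1$ and
$0<h_j-n\eta<2\eta$. This requires $j\le N$. Then $h_j$ is a multiple of $\eta$, so that
$n\eta=h_j-\eta$. In that case $(r,r+n\eta)\supset I_j$ for all $r\in(0,\eta)$, and the number
equals $\int f_j=1$. Hence
\begin{equation}\label{e:moments}
(\Phi(\eta)^nx,x')=
\begin{cases}
-e^{-n\eta}&\text{if }n\in\{m_1,\dots,m_N\}\,,\\
0&\text{otherwise,}
\end{cases}
\end{equation}
where $m_l=h_{N+1-l}/\eta-1$. Note that $m_1\ge3$, $m_{l+1}>2m_l$ and $m_l\eta<1$.

We now use the Rudin-Shapiro recursion, in the form due to Fournier \cite{Fournier}. With
$a=N^{-1/2}$, $\pi_0=0$ and $\chi_0=1$, define
\[
\pi_l=\pi_{l-1}+a\,\zeta^{m_l}\chi_{l-1}\,,\qquad
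\chi_l=\chi_{l-1}-a\,\zeta^{-m_l}\pi_{l-1}\,,\qquad1\le l\le N\,.
\]
By induction, $|\pi_l|^2+|\chi_l|^2=(1+a^2)^l$ on $|\zeta|=1$. Also, the exponents of $\pi_l$ lie in
$[1,m_l]$, those of $\chi_l$ lie in $[-m_l,0]$, and $\chi_l$ has constant term $1$. Since
$m_{l+1}-m_l>m_l$, later steps do not alter the coefficients of $\pi_l$. Thus $|\pi_N|\le\sqrt e$ on
the circle, and each $\zeta^{m_l}$ has coefficient $a$ in $\pi_N$. From \eqref{e:moments} and
\eqref{e:vN}, with $\|x\|\le2$ and $\|x'\|=1$, we get
\[
e^{-1}\sqrt N\le\big|(\pi_N(\Phi(\eta))x,x')\big|\le2\kappa\sqrt e\,.
\]
This is false for large $N$, and Theorem~\ref{t:sharp} is proved. \qed

\begin{remark}\label{r:norate}
The same construction shows that the Assumptions~\ref{a:main} impose no rate on
$\|\Phi(t)-e^{At}\|$ as $t\to0^+$. Take any negative integer powers of two with $h_{j+1}\le h_j/4$,
and let
\[
k=g=\sum_j2^{-j}h_j^{-1/p'}\one_{(0,h_j)}\,,\qquad\mu_j=2^{-j}h_j^{-1/p}\one_{I_j}\,.
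\]
Now $\|k\|_{L^{p'}}\le1$, so Theorem~\ref{t:main} applies. On the other hand
$\int f_j\ge4^{-j-1}$. The computation which led to \eqref{e:moments} gives
$\|\Phi(t)-e^{At}\|\ge4^{-j-1}/(2e)$ at $t=h_j-h_{j+1}$, and $h_j$ may tend to $0$ as fast as we
please.
\end{remark}

\subsection{A thermoelastic plate}
Let $\Omega\subset\mathbb R^2$ be smooth and bounded, and let $\rho>0$. The clamped Kirchhoff plate
with thermal boundary control is
\[
\begin{cases}
w_{tt}-\rho\Delta w_{tt}+\Delta^2w+\Delta\theta=0\,,\quad\theta_t-\Delta\theta-\Delta w_t=0
&\text{in }\Omega\,,\\
w=\partial_\nu w=0\,,\quad\theta=u&\text{on }\partial\Omega\,.
\end{cases}
\]
Here $U=L^2(\partial\Omega)$ and $Y=H_0^2(\Omega)\times H_0^1(\Omega)\times L^2(\Omega)$, with the
physical energy
\[
\|\Delta w\|^2+\|w_t\|^2+\rho\|\nabla w_t\|^2+\|\theta\|^2
\]
as squared norm. The free dynamics is contractive and exponentially stable, and it is not analytic.
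Condition \eqref{e:ABL} holds for every $\gamma\in(3/4,1)$; see \cite{BL04} and
\cite[\S\,3.1]{AB21}.

\smallskip
{\em Values of $p$.}
The constraint \eqref{e:constraint} can be met with any finite $p>4$. Hence, for every bounded $R$,
there is a quadratic form, equivalent to the physical energy, which decreases monotonically and
exponentially along all optimal trajectories. Moreover $\cD(A_P^\vartheta)=\cD(A^\vartheta)$ for
$0<\vartheta<1/4$.

\subsection{Acoustic-structure and fluid-elasticity interactions}
In the model of \cite[\S\,3.2]{AB21}, the plate above is a wall of an acoustic chamber. As recorded
there, the free dynamics is contractive and exponentially stable, and \eqref{e:ABL} holds for every
$\gamma\in(3/4,1)$ by \cite{Bucci08}. The conclusions are the same as for the plate. Only the local
in time estimate of $F$ is needed.

The damped Stokes-Lam\'e system of \cite[\S\,3.3]{AB21} is also contractive and exponentially stable
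\cite{AT09}. It satisfies \eqref{e:ABL} for every $\gamma\in(1/4,1)$, by \cite{Bucci20}. Hence
$\Phi(t)$ has an energy for every bounded $R$, and $\cD(A_P^\vartheta)=\cD(A^\vartheta)$ for
$0<\vartheta<3/4$. In this model $p=2$ is allowed, and the energy is explicit. By \eqref{e:adm} no
rescaling is needed in \eqref{e:p2}, whose last term is at most $(Px,x)-(P\Phi(t)x,\Phi(t)x)$.
We may therefore take
\[
H=(I+W)^{-1}+P\,,\qquad\text{where }(Wz,z)=\int_0^\infty\|B^*e^{A^*t}z\|_U^2\,dt\,.
\]

\begin{thebibliography}{99}

\bibitem{AB21}
P.~Acquistapace, F.~Bucci, \emph{On the infinitesimal generator of an optimal state semigroup},
arXiv:2104.12747.

\bibitem{AB23}
P.~Acquistapace, F.~Bucci, \emph{Uniqueness for Riccati equations with application to the optimal
boundary control of composite systems of evolutionary partial differential equations},
Ann. Mat. Pura Appl. 202 (2023), 1611--1642.

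\bibitem{ABL05}
P.~Acquistapace, F.~Bucci, I.~Lasiecka, \emph{Optimal boundary control and Riccati theory for
abstract dynamics motivated by hybrid systems of PDEs}, Adv. Differential Equations 10 (2005),
1389--1436.

\bibitem{ABL13}
P.~Acquistapace, F.~Bucci, I.~Lasiecka, \emph{A theory of the infinite horizon LQ-problem for
composite systems of PDEs with boundary control}, SIAM J. Math. Anal. 45 (2013), 1825--1870.

\bibitem{AT09}
G.~Avalos, R.~Triggiani, \emph{Boundary feedback stabilization of a coupled parabolic-hyperbolic
Stokes-Lam\'e PDE system}, J. Evol. Equ. 9 (2009), 341--370.

\bibitem{Badea}
C.~Badea, \emph{Operators near completely polynomially dominated ones and similarity problems},
J. Operator Theory 49 (2003), 3--23; arXiv:math/0102160.

\bibitem{Bucci08}
F.~Bucci, \emph{Control-theoretic properties of structural acoustic models with thermal effects,
II. Trace regularity results}, Appl. Math. (Warsaw) 35 (2008), 305--321.

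\bibitem{Bucci20}
F.~Bucci, \emph{Improved boundary regularity for a Stokes-Lam\'e system}, arXiv:2009.04905.

\bibitem{BL04}
F.~Bucci, I.~Lasiecka, \emph{Singular estimates and Riccati theory for thermoelastic plate models
with boundary thermal control}, Dyn. Contin. Discrete Impuls. Syst. Ser. A 11 (2004), 545--568.

\bibitem{Chernoff}
P.~R.~Chernoff, \emph{Two counterexamples in semigroup theory on Hilbert space},
Proc. Amer. Math. Soc. 56 (1976), 253--255.

\bibitem{CK}
M.~Christ, A.~Kiselev, \emph{Maximal functions associated to filtrations},
J. Funct. Anal. 179 (2001), 409--425.

\bibitem{EN}
K.-J.~Engel, R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations},
Springer, 2000.

\bibitem{Foguel}
S.~R.~Foguel, \emph{A counterexample to a problem of Sz.-Nagy},
Proc. Amer. Math. Soc. 15 (1964), 788--790.

\bibitem{Fournier}
J.~J.~F.~Fournier, \emph{An interpolation problem for coefficients of $H^\infty$ functions},
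Proc. Amer. Math. Soc. 42 (1974), 402--408.

\bibitem{GC}
P.~Grabowski, F.~M.~Callier, \emph{Admissible observation operators. Semigroup criteria of
admissibility}, Integral Equations Operator Theory 25 (1996), 182--198.

\bibitem{Holbrook}
J.~A.~R.~Holbrook, \emph{Operators similar to contractions},
Acta Sci. Math. (Szeged) 34 (1973), 163--168.

\bibitem{LT}
I.~Lasiecka, R.~Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and
Approximation Theories}, Vols.~I and II, Cambridge University Press, 2000.

\bibitem{Lebow}
A.~Lebow, \emph{A power-bounded operator that is not polynomially bounded},
Michigan Math. J. 15 (1968), 397--399.

\bibitem{LeMerdy}
C.~Le Merdy, \emph{The similarity problem for bounded analytic semigroups on Hilbert space},
Semigroup Forum 56 (1998), 205--224.

\bibitem{Lunardi}
A.~Lunardi, \emph{Interpolation Theory}, 3rd ed., Edizioni della Normale, Pisa, 2018.

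\bibitem{Maurey}
B.~Maurey, \emph{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans
les espaces $L^p$}, Ast\'erisque 11 (1974).

\bibitem{MR}
V.~Mehrmann, T.~Reis, \emph{Dissipative Hamiltonian representations of linear evolution equations},
arXiv:2611.05063.

\bibitem{OT}
J.~Oliva-Maza, Yu.~Tomilov, \emph{Similarity to contraction semigroups: structural properties,
criteria, and applications to control theory}, preprint, 2025.

\bibitem{Packel}
E.~W.~Packel, \emph{A semigroup analogue of Foguel's counterexample},
Proc. Amer. Math. Soc. 21 (1969), 240--244.

\bibitem{Rosenthal}
H.~P.~Rosenthal, \emph{On subspaces of $L^p$}, Ann. of Math. 97 (1973), 344--373.

\bibitem{Staffans}
O.~Staffans, \emph{Well-Posed Linear Systems}, Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
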